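# Singular limits of learning in ReLU networks: competitive exclusion and self-pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about overparameterized ReLU networks is whether training by itself selects a small sub-network. Sub-networks are the singularities of the invariant sets of gradient flow, and these are known to be absent for generic initializations and unreachable in finite time. We prove that they are nevertheless the limits of training in wide networks, once the learning rates of the neurons are perturbed generically by an arbitrarily small amount. At any depth and on every dataset of $N$ points, gradient flow with weight decay then converges, from every initialization, to a network with at most $N^2$ nonzero neurons per layer. The same bound holds without regularization for the limit direction of a homogeneous classifier that fits its data. Both results follow from an exclusion principle for all stationary points, in which the number $N^2$ is exactly optimal. We also prove that L1 and nuclear norm penalties prune any directed acyclic graph (DAG) architecture in finite time, to a number of neurons that depends on neither the width nor $N$.

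## 1 Introduction

Trained neural networks can often lose most of their neurons at little cost. Representer theorems give a partial explanation: among the minimizers of a regularized loss, *some* are narrow. They do not say that training finds one. Training may stop at a saddle or a poor local minimum, and even a global minimizer may use every neuron.

Nurisso et al. (2026) gave this problem a geometric form. Gradient flow on a DAG is confined to an algebraic *invariant set*, whose singular points are sub-networks. They asked whether singularities lead to automatic model selection, and found two obstacles: a generic invariant set has none, and no trajectory reaches one in finite time. They proposed a nuclear norm penalty to induce singularities, observed that L1 does so too, and left the explanation open.

In this paper we show that automatic model selection does occur, in the limit. The only change needed is to give the neurons slightly different learning rates. Our results are the following.

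- **Exclusion.** For generic learning rates, every stationary point has at most $N^2$ nonzero neurons in each layer. One choice of rates works for all datasets of size $N$, all losses and all strengths of weight decay (Theorem 1).
- **Stability.** Approximately stationary points are approximately narrow. For random rates and $O(N^2)$ retained neurons, the constant is polynomial in the width (Theorem 2).
- **Self-pruning.** If a layer is wider than $N^2$, every trajectory with weight decay converges to a singularity (Theorem 3). Without regularization, homogeneous classifiers converge to one in direction (Theorem 4).
- **Sharpness.** The bound $N^2$ is attained for every $N$, and strict local minima can have $N(N+1)/2$ nonzero neurons (Theorem 5). With equal rates there is no bound.
- **General DAGs.** With no perturbation, L1 and nuclear norm penalties remove all but a bounded number of neurons in finite time (Theorem 6).

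The failure of weight decay to remove neurons from very wide layers is therefore an unstable effect of exact permutation symmetry.

### 1.1 Related Works

**Invariant sets and singularities.** The balance laws of Du et al. (2018) define the invariant sets studied by Nurisso et al. (2026). Weight decay drives the balances to zero (Kunin et al., 2021), and Leroy et al. (2026) analyze the resulting balanced cone. We determine which part of that cone training can converge to.

**Representer theorems.** Jacot et al. (2022) used Gram matrices of the layers to show that minima of deep networks with weight decay can be realized with $N(N+1)$ neurons per layer, and that $N^2/4$ may be needed. Shenouda et al. (2024) obtained optimal networks of width $N^2$; see also Ongie and Parhi (2026). These results replace a solution by a narrower one. Ours bounds the width of the point that training returns.

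**Sparsity from training.** In shallow networks, neurons are known to condense onto few directions in several regimes (Maennel et al., 2018; de Dios and Bruna, 2020; Xu et al., 2026). Chou et al. (2026) describe the extension of such alignment results beyond two layers as widely open. Ziyin et al. (2025) bound the number of non-identical neurons in terms of the regularization strength, under a smoothness assumption. The mechanism of Theorem 6, a lower bound on the size of nonzero units, is familiar from nonconvex sparse regression (Chen et al., 2010). Pieper and Petrosyan (2022) prove a related finiteness result for shallow networks.

**Symmetry breaking.** Wolinski et al. (2020) proposed unequal neuron scalings as a pruning method. The closest theorem is due to Liang et al. (2021). For one hidden layer, one output, a fixed dataset and almost all neuron-wise decay coefficients, they show that a sufficiently wide network has an inactive neuron at every local minimum. The use of generic coefficients to force inactive neurons is their idea. In a deep network, both the features and the errors seen by a layer are learned and depend on the coefficients. We handle this with a bound that is uniform over both. The dimension count parallels the competitive exclusion principle of ecology (Levin, 1970).

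## 2 Setup and notation

**DAG neural networks.** Let $G=(V,E)$ be a DAG with inputs $V_I$ (no incoming edges), outputs $V_O$ (no outgoing edges) and hidden neurons $\tilde V$. Each hidden neuron lies on an input–output path. A bias is a constant input. Fix $\sigma(z)=\max\{z,\gamma z\}$ with $0\le\gamma\le1$, and give each hidden neuron a fixed *gain* $\kappa_v>0$.

The dataset is $(x_i,y_i)_{i=1}^N$. For $u\in V_I$, the vector $a_u\in\mathbb R^N$ lists the values of that input. For $\theta\in\mathbb R^E$, set
$$z_v=\sum_{u\to v}\theta_{(u,v)}a_u\quad(v\notin V_I),\qquad a_v=\kappa_v\sigma(z_v)\quad(v\in\tilde V).$$
The output is $f(x_i;\theta)=(z_{o,i})_{o\in V_O}$, and the losses are
$$L(\theta)=\frac1N\sum_{i=1}^N\ell(f(x_i;\theta),y_i),\qquad L_\lambda(\theta)=L(\theta)+\frac\lambda2\|\theta\|^2 .$$
We assume that $\ell$ is nonnegative, $C^1$ in its first argument and definable in an o-minimal structure. The square, logistic, exponential and cross-entropy losses qualify. Gradient flow (GF) is the inclusion $\dot\theta\in-\partial L_\lambda(\theta)$, where $\partial$ is the Clarke subdifferential.

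**Gains are learning rates.** Multiply the incoming weights of each hidden neuron $v$ by $\kappa_v$. The resulting parameter $\hat\theta$ computes the same function in the ordinary network, whose gains are all 1. On edges entering $v$, GF becomes
$$\frac{d}{dt}\hat\theta_{(u,v)}=-\kappa_v^2\,\hat g_{(u,v)}-\lambda\hat\theta_{(u,v)},$$
where $\hat g$ is a subgradient of the ordinary loss. Our results thus concern ordinary networks in which the incoming weights of $v$ have learning rate $\kappa_v^2$.

**Layers and singularities.** Write $\theta_v=(\alpha_v,\beta_v)$ for the incoming and outgoing weights of $v\in\tilde V$. We use the subscript $v$ in the same way for other vectors in $\mathbb R^E$. The neuron is *live* if $\theta_v\ne0$.

A *layer* is a maximal set of hidden neurons with the same in-neighbors and the same out-neighbors. In a multilayer perceptron, with or without biases and dense skip connections, these are the usual hidden layers. Neurons of one layer share no edge. Hence the distance from $\theta$ to the parameters with at most $k$ live neurons in a layer $U$ is
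$$d_{U,k}(\theta)=\min_{W\subseteq U,\ |W|\le k}\Big(\sum_{v\in U\setminus W}\|\theta_v\|^2\Big)^{1/2}.$$

Following Nurisso et al. (2026), let $\tilde B$ be the incidence matrix restricted to hidden rows, so that $(\tilde B\theta^2)_v=\|\alpha_v\|^2-\|\beta_v\|^2$. The invariant set is $\mathcal H_G(c)=\{\theta:\tilde B\theta^2=c\}$. A point is *singular* if $J_G(\theta)=2\tilde B\operatorname{diag}(\theta)$ has rank below $|\tilde V|$. Each neuron that is not live gives a zero row of $J_G$.

**Nonsmooth gradients.** We use two known facts.

- **(F1)** The set $\partial L(\theta)$ lies in the convex hull of the outputs of backpropagation, where each occurrence of $\sigma'(0)$ may take any value in $[\gamma,1]$. The same holds for each coordinate of $f(x_i;\cdot)$ (Bolte and Pauwels, 2021).
- **(F2)** If $F$ is locally Lipschitz and definable, every solution of $\dot\theta\in-\partial F(\theta)$ satisfies $\frac d{dt}F(\theta)=-\|\dot\theta\|^2$ almost everywhere. Every bounded solution converges to a point where $0\in\partial F$ (Bolte et al., 2007; Davis et al., 2020; Josz, 2023).

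**Definition 1 (Stationary point).** Let $\mathcal G(\theta)$ be the set of $g\in\mathbb R^E$ for which there are vectors $\delta_v\in\mathbb R^N$, $v\notin V_I$, such that $g_{(u,v)}=\langle a_u,\delta_v\rangle$ on every edge and
$$\delta_{v,i}=\kappa_v\sigma'(z_{v,i})\sum_{v\to q}\theta_{(v,q)}\delta_{q,i}\qquad\text{whenever }v\in\tilde V,\ z_{v,i}\ne0. \tag{1}$$
We call $\theta$ *stationary* if $\theta\in\mathcal G(\theta)$.

Nothing is required of $\delta$ at the outputs or at the kinks. In particular, $\mathcal G(\theta)$ depends on neither the loss nor the labels.

**Proposition 1.** *The set $\mathcal G(\theta)$ is a linear space containing $\partial L(\theta)$ and the subdifferential of each coordinate of $f(x_i;\cdot)$. Every critical point of $L_\lambda$ with $\lambda>0$ is stationary. Moreover, $\tilde B(\theta\odot g)=0$ for all $g\in\mathcal G(\theta)$, so stationary points lie in $\mathcal H_G(0)$.*

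*Proof.* The conditions are linear in $\delta$, and backpropagation satisfies them. With (F1), this gives the first two claims. By (1) and $\sigma(z)=z\sigma'(z)$,
$$\sum_{u\to v}\theta_{(u,v)}g_{(u,v)}=\langle z_v,\delta_v\rangle=\Big\langle a_v,\sum_{v\to q}\theta_{(v,q)}\delta_q\Big\rangle=\sum_{v\to q}\theta_{(v,q)}g_{(v,q)}.$$
Taking $g=\theta$ gives the last claim. ∎

## 3 Singular limits of training

### 3.1 Competitive exclusion

Fix a layer $U$, a parameter $\theta$, and $g\in\mathcal G(\theta)$ with its vectors $\delta$. Let $A$ be the matrix with columns $a_u$, where $u$ ranges over the in-neighbors of $U$. Let $\Delta$ have columns $\delta_q$, where $q$ ranges over the out-neighbors. Both matrices have $N$ rows.

For a sign pattern $s\in\{+,-,0\}^N$, put $Z=\{i:s_i=0\}$. Let $D_s$ be diagonal with entries $1,\gamma,0$ where $s_i=+,-,0$, respectively. Let $\Pi_s$ be the orthogonal projector onto $\{\alpha:(A\alpha)_i=0\text{ for }i\in Z\}$.

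**Definition 2 (Spectrum of a layer).** The *spectrum* $S(A,\Delta)$ consists of $0$ and the singular values of the $3^N$ matrices $M_s=\Delta^\top D_sA\Pi_s$.

The spectrum has at most $N3^N$ nonzero elements. A neuron can be live at a stationary point only if its inverse gain is one of them.

**Lemma 1.** *For every $v\in U$,*
$$\|(\theta-g)_v\|\ \ge\ \kappa_v\operatorname{dist}\big(1/\kappa_v,\,S(A,\Delta)\big)\,\|\theta_v\|.$$

*Proof.* Let $s$ be the sign pattern of $z_v=A\alpha_v$. Then $\Pi_s\alpha_v=\alpha_v$ and $a_v=\kappa_vD_sA\alpha_v$. The outgoing part of $g_v$ is therefore $\Delta^\top a_v=\kappa_vM_s\alpha_v$.

The incoming part is $A^\top\delta_v$. By (1), the vector $\delta_v-\kappa_vD_s\Delta\beta_v$ is supported on $Z$. Since $\Pi_sA^\top e_i=0$ for $i\in Z$, we get $\Pi_sA^\top\delta_v=\kappa_vM_s^\top\beta_v$. Projecting the incoming part of $(\theta-g)_v$ does not increase its norm, so
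$$\|(\theta-g)_v\|\ge\|(I-\kappa_vH_s)\theta_v\|,\qquad H_s=\begin{pmatrix}0&M_s^\top\\M_s&0\end{pmatrix}.$$
The matrix $H_s$ is symmetric, and its nonnegative eigenvalues lie in $S(A,\Delta)$. Its negative eigenvalues are farther from $1/\kappa_v$ than $0$ is. The inequality follows. ∎

The spectrum may have exponentially many points, and training moves them. They cannot, however, move independently.

**Lemma 2.** *Let $Y_N\subseteq\mathbb R^{N^2+1}$ be the set of tuples whose entries all lie in one spectrum $S(A,\Delta)$, for some matrices $A,\Delta$ with $N$ rows and any numbers of columns. Its closure $\overline{Y_N}$ is semialgebraic of dimension at most $N^2$.*

*Proof.* Put $K=AA^\top$ and $\Gamma=\Delta\Delta^\top$. Write $A_Z$ for the rows of $A$ indexed by $Z$. Since $\Pi_s=I-A_Z^\top K_{ZZ}^{+}A_Z$, where $^+$ is the pseudoinverse,
$$K_s:=A\Pi_sA^\top=K-K_{\cdot Z}K_{ZZ}^{+}K_{Z\cdot}. \tag{2}$$
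The nonzero squared singular values of $M_s$ are the nonzero eigenvalues of $D_sK_sD_s\Gamma$. Thus the spectrum is a finite set $S(K,\Gamma)$ that depends semialgebraically on two positive semidefinite $N\times N$ matrices.

For a positive diagonal matrix $T$, replacing $(A,\Delta)$ by $(TA,T^{-1}\Delta)$ changes no $M_s$. We may therefore assume that every $K_{ii}$ is $0$ or $1$. Such pairs $(K,\Gamma)$ form a semialgebraic set $\mathcal P$ of dimension at most
$$\frac{N(N-1)}2+\frac{N(N+1)}2=N^2.$$
The set of $(K,\Gamma,\mu_0,\dots,\mu_{N^2})$ with $(K,\Gamma)\in\mathcal P$ and all $\mu_j\in S(K,\Gamma)$ has finite fibers over $\mathcal P$. Its dimension is thus at most $N^2$, and $Y_N$ is its projection. Projections and closures of semialgebraic sets do not increase dimension (Bochnak et al., 1998, §2.8). ∎

**Definition 3 (Generic gains).** The gains are *generic* if $(1/\kappa_{v_0},\dots,1/\kappa_{v_{N^2}})\notin\overline{Y_N}$ for any $N^2+1$ distinct neurons of one layer.

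By Lemma 2, generic gains form an open dense set of full measure. In particular, they occur arbitrarily close to $(1,\dots,1)$. The condition involves the data only through $N$.

**Theorem 1 (Exclusion principle).** *Let the gains be generic and let $U$ be a layer. There is a constant $C$, depending only on $N$, $\gamma$ and the gains in $U$, such that*
$$d_{U,N^2}(\theta)\le\frac C\lambda\,\|g+\lambda\theta\| \tag{3}$$
*for every dataset of size $N$, every $\theta\in\mathbb R^E$, every $g\in\mathcal G(\theta)$ and every $\lambda>0$.*

*Proof.* We may assume $|U|>N^2$. Let $\omega>0$ be the smallest sup-norm distance to $\overline{Y_N}$ among the tuples of Definition 3 taken in $U$. Form the spectrum $S$ associated with $-g/\lambda\in\mathcal G(\theta)$.

At most $N^2$ neurons satisfy $\operatorname{dist}(1/\kappa_v,S)<\omega$, since $N^2+1$ of them would give a tuple at distance less than $\omega$ from $Y_N$. For every other neuron, Lemma 1 gives $\|(\theta+g/\lambda)_v\|\ge\kappa_v\omega\|\theta_v\|$. Summing the squares proves (3) with $C=1/(\omega\min_{v\in U}\kappa_v)$. ∎

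Intuitively, the neurons of a layer compete in a shared environment with $N^2$ degrees of freedom. Each survivor needs its growth rate to equal the decay rate, which imposes one equation on that environment.

**Corollary 1 (Stationary points are singular).** *For generic gains, every stationary point $\theta$ has at most $N^2$ live neurons in each layer, and*
$$\operatorname{rank}J_G(\theta)\le\sum_{\text{layers }U}\min\{|U|,N^2\}.$$
*If some layer has more than $N^2$ neurons, then $\theta$ is a singular point of $\mathcal H_G(0)$.*

*Proof.* Take $g=-\lambda\theta$ in (3) and use Proposition 1. ∎

The proof sees the rest of the model only through $A$ and $\Delta$. It therefore also applies to a block $h\mapsto\sum_v\kappa_v\sigma(\alpha_v^\top h)\beta_v$ inside a residual network or a transformer, with $N$ the number of vectors $h$ that the block processes.

For random gains the constant can be made explicit, at the price of keeping more neurons.

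**Theorem 2 (Random gains).** *Let $|U|=m$, $0<\varepsilon\le\frac12$ and $0<\eta<1$. Draw $1/\kappa_v$, $v\in U$, independently and uniformly from $[1-\varepsilon,1]$. With probability at least $1-\eta^{N(N+1)}$,*
$$d_{U,\,2N(N+1)}(\theta)\le\frac{301\,m^2\,27^N}{\varepsilon\eta\lambda}\,\|g+\lambda\theta\|$$
*simultaneously for all datasets, $\theta$, $g$ and $\lambda$ as in Theorem 1.*

*Proof.* See Appendix A.1, which also shows that exponential dependence on $N$ is unavoidable. ∎

### 3.2 Self-pruning

**Theorem 3 (Weight decay prunes).** *Let the gains be generic and $\lambda>0$. Every GF trajectory converges to a point $\theta^\infty\in\mathcal H_G(0)$ with at most $N^2$ live neurons per layer. Moreover, for every layer $U$,*
$$L(\theta^\infty)\le L(\theta(0))+\frac\lambda2\|\theta(0)\|^2,\qquad \int_0^\infty d_{U,N^2}(\theta(t))^2\,dt\le\frac{C^2}{\lambda^2}L_\lambda(\theta(0)).$$

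*Proof.* By (F2), $L_\lambda$ does not increase. This gives the first inequality and bounds the trajectory. The trajectory therefore converges to a critical point, to which Corollary 1 applies. Finally, (3) gives $d_{U,N^2}(\theta)\le C\|\dot\theta\|/\lambda$ almost everywhere, while $\int_0^\infty\|\dot\theta\|^2dt\le L_\lambda(\theta(0))$. ∎

The width bound does not depend on $\lambda$, so pruning can be made nearly lossless. Start from any trained network $\theta(0)\neq0$, however wide, and take $\lambda=2\epsilon/\|\theta(0)\|^2$. The limit has width at most $N^2$, and the training loss increases by at most $\epsilon$.

The integral estimate also holds with the width and constant of Theorem 2. For fixed $N,\varepsilon,\eta$, the total time during which $d_{U,2N(N+1)}>r$ is then $O\big(m^4L_\lambda(\theta(0))/(\lambda r)^2\big)$.

We next turn to unregularized GF, which preserves the invariant sets.

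**Theorem 4 (Pruning without regularization).** *Let the gains be generic and $\lambda=0$. Suppose that $G$ has one output and that all input–output paths have the same length. Use the exponential or logistic loss with labels $\pm1$, and suppose that $L(\theta(t_0))<L(0)/N$ at some time $t_0$. Then $\theta(t)/\|\theta(t)\|$ converges to a point of $\mathcal H_G(0)$ that classifies all training points correctly and has at most $N^2$ live neurons per layer.*

*Proof.* The output is definable, locally Lipschitz and positively homogeneous in $\theta$. Under the stated loss condition, the direction converges (Ji and Telgarsky, 2020). Its limit is a positive multiple of a KKT point $\theta^*$ of the maximum-margin problem (Lyu and Li, 2020). This means in particular that $y_if(x_i;\theta^*)\ge1$ for all $i$ and
$$\theta^*=\sum_i\nu_iy_ih_i,\qquad \nu_i\ge0,\quad h_i\in\partial_\theta f(x_i;\theta^*).$$
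By Proposition 1, $\theta^*$ is stationary. Apply Corollary 1. ∎

This is consistent with the obstacles found by Nurisso et al. (2026). The trajectory may stay forever on a smooth set $\mathcal H_G(c)$. Its normalization lies on $\mathcal H_G(c/\|\theta(t)\|^2)$, and these sets degenerate to the balanced cone as the norm grows. The singularity is reached at infinity.

### 3.3 Sharpness

**Theorem 5.** *Consider bias-free ReLU networks ($\gamma=0$) with $N$ inputs, $N$ outputs, one hidden layer of width $m$, and the square loss. There is $\varepsilon_N>0$ such that the following hold for every $\lambda>0$ and all distinct gains with $|\kappa_v^{-2}-1|<\varepsilon_N$.*

1. *If $m\ge N^2$, then for some dataset of size $N$, $L_\lambda$ has a Clarke critical point with exactly $N^2$ live neurons.*
2. *If $m=N(N+1)/2$, then for some dataset of size $N$, $L_\lambda$ has a strict local minimum at which all neurons are live.*

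*If instead all gains equal 1 and $N\ge2$, then for every $m$ there is a dataset of size $N$ with a global minimizer that has $m$ pairwise non-proportional live neurons.*

*Proof.* See Appendix A.2. ∎

The last statement shows that genericity cannot be dropped, even if duplicate neurons are merged.

### 3.4 General DAGs and nonsmooth penalties

Corollary 1 says nothing when all layers are small, and some such restriction is necessary. Take $m$ internally disjoint paths of three edges from one input to one output, and the single data point $x=1$. On each path, set all weights equal to the inverse of the product of its two gains. With $\delta=1$ at the output we get $g=\theta$. This point is stationary, and all $2m$ hidden neurons are live.

The two nonsmooth penalties studied by Nurisso et al. (2026) need no layer structure.

**Theorem 6 (Pruning in finite time).** *Let all gains equal 1, and let every path of $G$ have at most $D\ge2$ edges. Let $R(\theta)$ be $\|\theta\|_1$ or $\|J_G(\theta)\|_*$. In the second case, assume that no edge joins an input to an output. Suppose that $\|x_i\|\le1$, $L(0)\le1$, and that $\ell$ is convex in its first argument with $\|\nabla\ell\|^2\le2\ell$.*

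*For $0<\lambda\le1$, every solution of $\dot\theta\in-\partial(L+\lambda R)(\theta)$ converges. After a finite time, $\theta_v(t)=0$ for all hidden neurons outside a fixed set of size at most $(2D/\lambda)^D$.*

*Proof.* See Appendix A.3. ∎

The square, logistic and cross-entropy losses satisfy the assumptions after rescaling. The proof uses one property shared by both penalties: they shrink a small neuron at first order in its weights, while the loss can sustain it only at second order. This explains why L1 removes whole neurons although it penalizes single edges.

## 4 Conclusion

We have shown that singularities of the balanced invariant set govern the long-time behavior of wide ReLU networks. After an arbitrarily small generic change of the learning rates, no stationary point supports more than $N^2$ neurons in a layer. This turns the existence of narrow solutions into a property of every training run with weight decay, and of the implicit bias of unregularized homogeneous classifiers. On general DAGs, L1 and nuclear norm penalties reach small sub-networks in finite time.

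**Limitations.** The bound $N^2$ is informative only for very wide layers, and it is a worst case over datasets. The time estimate is exponential in $N$, and the bound of Theorem 6 is exponential in the depth. We do not show that an arbitrary initialization reaches low loss. The dynamics are in continuous time, and we report no experiments.

## A Appendix

### A.1 Proof of Theorem 2

Put $p=N(N+1)$ and $n=\lceil300m^227^N/\eta\rceil$. Consider the positive grid points $t_j=1-\varepsilon+j\varepsilon/n$ for $-1\le j\le n+1$. Call a cell $(t_{j-1},t_j]$ *occupied* if it meets $S(K,\Gamma)$. We count the possible sets of occupied cells and then take a union bound.

**Counting spectra.** Call $s$ *admissible* if $\det K_{ZZ}\neq0$, with the empty determinant equal to 1. Admissible patterns produce the whole spectrum. Indeed, choose $Z'\subseteq Z$ indexing a basis of the rows of $A_Z$, and change $s_i$ to $+$ on $Z\setminus Z'$. The projector is unchanged. The rows of $A\Pi_s$ indexed by $Z$ vanish, so $M_s$ is unchanged too.

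By (2) and the adjugate formula,
$$\chi_s(x)=\det(K_{ZZ})^N\det(xI-D_sK_sD_s\Gamma)$$
extends to a polynomial of degree at most $N(N+2)$ in the $p$ entries of $(K,\Gamma)$. Its $N$th derivative in $x$ is $N!\det(K_{ZZ})^N$, whose sign detects admissibility.

For admissible $s$, all roots in $x$ are real, being eigenvalues of a product of two positive semidefinite matrices. Descartes' rule is exact for real-rooted polynomials. Hence the signs of $\chi_s^{(k)}(x)$, $0\le k\le N$, determine the number of roots above $x$. The set of occupied cells is therefore determined by the signs of the $(n+3)(N+1)3^N$ polynomials $\chi_s^{(k)}(t_j^2)$.

By Warren's bound, $q\ge p$ polynomials of degree at most $d$ in $p$ variables have at most $(8edq/p)^p$ sign patterns, zeros included (Goldberg and Jerrum, 1995). So there are at most
$$\big(8e(N+2)(n+3)3^N\big)^p$$
possible sets of occupied cells.

**Union bound.** Each such set has at most $N3^N$ cells. A given $1/\kappa_v$ lies within $\varepsilon/n$ of their union with probability at most $\pi=3N3^N/n$. The probability that at least $2p$ inverse gains do so is at most $\binom m{2p}\pi^{2p}\le(em\pi/(2p))^{2p}$. Summing over the possible sets gives at most
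$$\left(18e^3\,\frac{N+2}{(N+1)^2}\cdot\frac{n+3}n\cdot\frac{m^227^N}n\right)^p\le\eta^p,$$
where we used $(N+2)/(N+1)^2\le3/4$ and $n\ge8100$.

Any spectral point at distance less than $\varepsilon/n$ from an inverse gain lies in a cell. Outside the event above, every spectrum is thus at distance at least $\varepsilon/n$ from all but $2p$ inverse gains. Apply Lemma 1 as in Theorem 1, using $\kappa_v\ge1$ and $n\le301m^227^N/\eta$. ∎

**The dependence on $N$.** Take a shallow ReLU network with one output, inputs $x_i=e_i$, $N\ge3$, and any gains in $[1,2]$. Let the output vector $\delta$ have entries $2^{-i/2}$. For each $v$, binary expansion gives a restriction $r_v$ of $\delta$ to a set of coordinates with $\big|\|r_v\|^2-\kappa_v^{-2}\big|\le2^{-N}$.

Set $\theta_v=(r_v/\|r_v\|,1)$. Backpropagation with $\sigma'(0)=0$ gives $g_v=\kappa_v\|r_v\|\theta_v$, so $\|\theta-g\|\le4\cdot2^{-N}\|\theta\|$. All neurons have the same norm, so $d_{U,k}(\theta)\ge\|\theta\|/\sqrt2$ when $k\le m/2$. Any inequality of the form (3) for such $k$ thus needs $C\ge2^{N-3}$.

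### A.2 Proof of Theorem 5

**Reduction to eigenvectors.** Take $\ell(f,y)=\frac12\|f-y\|^2$. Let $K=AA^\top$ and $\Gamma=\Delta\Delta^\top$, with $A$ and $\Delta$ invertible $N\times N$ matrices. Use the rows of $A$ as inputs. Suppose that $z\ne0$ and a diagonal matrix $D$ with $D_{ii}\in\partial\sigma(z_i)$ satisfy
$$KD\Gamma\sigma(z)=\kappa_v^{-2}z. \tag{4}$$
Define
$$\beta_v=\kappa_v\Delta^\top\sigma(z),\qquad\alpha_v=\kappa_vA^\top D\Delta\beta_v. \tag{5}$$
Then $A\alpha_v=z$, so $v$ is live. Do this for a collection of neurons and set the others to zero. Let $F$ be the resulting $N\times N$ output matrix, and use the rows of $F+N\lambda\Delta$ as labels. The derivative of $L$ in $F$ is $-\lambda\Delta$, so (5) says that the backpropagated gradient of $L_\lambda$ vanishes.

This point is Clarke critical. Since $A$ is invertible, the preactivations are independent linear coordinates. Every choice of slopes in $\{0,1\}$ at the kinks is therefore realized by a limit of gradients. The gradient is affine in these slopes, so every choice in $[0,1]$ gives a Clarke subgradient.

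**Proof of part 1.** Select $N^2$ neurons and sort their values $\kappa_v^{-2}$. Name the $\binom N2$ smallest $\mu^-_{ij}$, the next $N$ values $\mu_1<\dots<\mu_N$, and the $\binom N2$ largest $\mu^+_{ij}$, where $i<j$. Define symmetric matrices by
$$K_{ii}=1,\quad K_{ij}=-\rho_{ij},\quad\Gamma_{ii}=\mu_i,\quad\Gamma_{ij}=\tau_{ij},\qquad\rho_{ij}=\sqrt{1-\mu^-_{ij}/\mu_i}\in(0,1).$$

To choose $\tau=\tau_{ij}$, write $\rho=\rho_{ij}$. The product of the $\{i,j\}$ blocks of $K$ and $\Gamma$ is
$$P_{ij}=\begin{pmatrix}\mu_i-\rho\tau&\tau-\rho\mu_j\\ \tau-\rho\mu_i&\mu_j-\rho\tau\end{pmatrix}.$$
For $\tau\ge\rho\mu_j$, its largest eigenvalue is
$$\frac{\mu_i+\mu_j}2-\rho\tau+\sqrt{\frac{(\mu_j-\mu_i)^2}4+(\tau-\rho\mu_i)(\tau-\rho\mu_j)}.$$
This equals $\mu_j(1-\rho^2)<\mu^+_{ij}$ at $\tau=\rho\mu_j$, and it is at least $\mu_i-\rho\mu_j+(1-\rho)\tau$. It therefore equals $\mu^+_{ij}$ for some
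$$\rho\mu_j<\tau_{ij}\le\frac{\mu^+_{ij}-\mu_i+\rho\mu_j}{1-\rho}.$$
All $\rho_{ij}$ and $\tau_{ij}$ are $O(\sqrt{\varepsilon_N})$, so $K$ and $\Gamma$ are positive definite for small $\varepsilon_N$. We obtain three families of solutions of (4).

- **One active sample.** Take $z=Ke_i$ and $D=e_ie_i^\top$. Then $\sigma(z)=e_i$, and the eigenvalue is $\mu_i$.
- **One active sample and one kink.** Take $z=K(e_i+\rho_{ij}e_j)$. Then $z_i=1-\rho_{ij}^2$, $z_j=0$, and the other entries are negative. Put $D_{ii}=1$ and $D_{jj}=\rho_{ij}\mu_i/\tau_{ij}\in(0,1)$, with zeros elsewhere. The eigenvalue is $\mu_i(1-\rho_{ij}^2)=\mu^-_{ij}$.
- **Two active samples.** The off-diagonal entries of $P_{ij}$ are positive, so it has a positive top eigenvector $a$. Extend $a$ by zeros, let $D$ project onto coordinates $i,j$, and put $z=KD\Gamma a/\mu^+_{ij}$. Then $z$ equals $a$ on these coordinates. It is negative elsewhere, because $(\Gamma a)_i,(\Gamma a)_j>0$. So $\sigma(z)=a$, and the eigenvalue is $\mu^+_{ij}$.

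Together they give $N+2\binom N2=N^2$ live neurons with the prescribed gains.

**Proof of part 2.** Use the gains for the values $\mu_i$ and $\mu^+_{ij}$. Choose auxiliary numbers $\mu^-_{ij}$ just below $\mu_1$, and omit the second family. Let $F'$ be the output matrix at $\theta'$. Expanding the square loss and using (5) gives
$$L_\lambda(\theta')-L_\lambda(\theta)=\frac{\|F'-F\|_F^2}{2N}+\lambda\sum_v\Big(\tfrac12\|\theta'_v\|^2-\kappa_v\langle\Delta\beta'_v,\sigma(A\alpha'_v)\rangle\Big). \tag{6}$$
No preactivation vanishes at $\theta$, so the slope matrices $D_v$ are locally constant. By construction, $\kappa_v\Delta^\top D_vA$ has a simple top singular value equal to 1. Near $\theta$, each bracket is thus nonnegative, and it vanishes only if $\theta'_v=t_v\theta_v$ with $t_v>0$.

If (6) vanishes, then also $0=F'-F=\sum_v(t_v^2-1)a_va_v^\top\Delta$. The vectors $a_v$ have distinct supports of size one or two, so the matrices $a_va_v^\top$ are linearly independent. Hence all $t_v=1$, and the minimum is strict.

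**Equal gains.** Take $A=\Delta=I$ and any $m$ pairwise non-proportional positive vectors $\alpha_v=\beta_v$. Equations (4) and (5) hold. The right side of (6) is nonnegative for all $\theta'$ by Cauchy–Schwarz, so this point is a global minimizer. ∎

### A.3 Proof of Theorem 6

**The penalty acts at first order.** For $\xi\in\partial R(\theta)$, put $\varphi=\theta\odot\xi$. We claim that
$$\varphi\ge0,\qquad\sum_{e\ni v}\varphi_e\ge\|\theta_v\|\quad(v\in\tilde V). \tag{7}$$
For L1 this is clear, since $\varphi_e=|\theta_e|$.

For the nuclear norm, let $J=J_G(\theta)=P\Sigma Q^\top$ be a reduced singular value decomposition. Every subgradient of $\|\cdot\|_*$ at $J$ has the form $PQ^\top+X$ with $P^\top X=0$ (Watson, 1992). The chain rule gives
$$\varphi_e=\big(J^\top(PQ^\top+X)\big)_{ee}=\big((J^\top J)^{1/2}\big)_{ee}\ge0.$$
Let $j_v^\top$ be the row of $J$ at a live neuron. Since $J^\top J\succeq j_vj_v^\top$, operator monotonicity of the square root gives $(J^\top J)^{1/2}\succeq j_vj_v^\top/\|j_v\|$. Summing the diagonal entries over $e\ni v$ gives at least $\|j_v\|=2\|\theta_v\|$. This proves (7).

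**The loss acts at second order.** Put $b(\theta)=\sum_{v\in\tilde V}\|\theta_v\|$. We claim that every $g\in\partial L(\theta)$ satisfies
$$|\langle\theta_v,g_v\rangle|\le\Lambda(\theta)\|\theta_v\|^2,\qquad\Lambda(\theta)=(D-1)(1+b(\theta))^{D-2}\sqrt{2L(\theta)}. \tag{8}$$
By (F1), it suffices to treat outputs of backpropagation. Then $\langle\theta_v,g_v\rangle$ is $2/N$ times a sum over samples $i$ and input–output paths through $v$. Each term is the product of a coordinate of $x_i$, the weights of the path, slopes in $[0,1]$, and a coordinate of the loss gradient $\nabla\ell_i$.

The matrix of absolute weights on the edges touching hidden neurons has operator norm at most $b$. Consider the paths with $j$ edges before the one entering $v$ and $j'$ edges after the one leaving it. For sample $i$, they contribute at most $\|\nabla\ell_i\|\|\alpha_v\|\|\beta_v\|b^{j+j'}$ in absolute value. Now (8) follows from
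$$\sum_{j+j'\le D-2}b^{j+j'}\le(D-1)(1+b)^{D-2},\qquad2\|\alpha_v\|\|\beta_v\|\le\|\theta_v\|^2,\qquad\frac1N\sum_i\|\nabla\ell_i\|\le\sqrt{2L}.$$

**Critical points are small.** At a critical point, $g+\lambda\xi=0$ for some $g\in\partial L(\theta)$ and $\xi\in\partial R(\theta)$. Proposition 1 gives $\tilde B\varphi=0$, so $\varphi$ is a nonnegative flow from the inputs to the outputs. By convexity of $\ell$, its total value satisfies
$$\Phi=\sum_{e\text{ entering }V_O}\varphi_e=-\frac1{\lambda N}\sum_i\langle\nabla\ell_i,f(x_i;\theta)\rangle\le\frac{L(0)-L(\theta)}\lambda.$$
Thus $L(\theta)\le1$ and $\Phi\le1/\lambda$.

Decompose the flow into paths. Each path has at most $D-1$ hidden neurons, with two edges at each. By (7), $b\le2(D-1)/\lambda$, and so $1+b\le2D/\lambda$.

By (7) and (8), $\lambda\|\theta_v\|\le\Lambda\|\theta_v\|^2$. Every live neuron therefore has norm at least $\lambda/\Lambda$, and their number is at most
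$$\frac{b\Lambda}\lambda\le\frac{2\sqrt2(D-1)^2}{\lambda^2}\Big(\frac{2D}\lambda\Big)^{D-2}\le\Big(\frac{2D}\lambda\Big)^D.$$

**Extinction in finite time.** Under our assumptions $R$ is a norm, so $L+\lambda R$ is coercive. By (F2), the trajectory converges to a critical point, and $\Lambda$ is bounded along it by some $\bar\Lambda$. If $v$ is not live in the limit, then (7) and (8) give, for almost all large $t$,
$$\frac d{dt}\frac{\|\theta_v\|^2}2\le\bar\Lambda\|\theta_v\|^2-\lambda\|\theta_v\|\le-\frac\lambda2\|\theta_v\|.$$
So $\|\theta_v\|$ decreases at rate at least $\lambda/2$ while it is positive. It reaches zero in finite time and stays there. ∎
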